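# The arithmetic of integrated information at mean field critical points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrated information measures the effect on a system of its least disruptive partition. In mean field kinetic Ising models it has been found to diverge at critical points, with a minimal partition that isolates one unit. Here we ask whether a larger partition can do less damage because its effects cancel. For finitely many regions at a stable, nondegenerate fixed point, with size sent to infinity before time, we prove that the integrated information of the whole system is the solution of a shortest vector problem. At distance $\epsilon$ from a nondegenerate pitchfork transition, it diverges as $\epsilon\to0^+$ if and only if every region has a positive participation factor in the critical mode. For an excitatory–inhibitory pair it stays bounded. If the pair has rational couplings and region fractions and an irrational critical temperature, it is asymptotically periodic in $\log\epsilon$. With $K$ regions and nonzero participation factors of both signs, it equals $\epsilon^{1/2-1/K+o(1)}$ for almost all region fractions, and so vanishes at the transition when $K\ge3$.

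## I. Introduction

A neural system acts as a unit although its parts push it in opposite directions. Integrated information theory quantifies this unity by cutting the system in two and measuring the change in its behaviour [1]. The cut that changes it least is the minimum information partition (MIP), and the size of that change is the integrated information $\varphi$.

Aguilera and Di Paolo [2, 3] carried a version of this measure to infinite kinetic Ising networks made of homogeneous regions. They argued, for positive couplings, that the MIP isolates one unit, and they used the same rule in an example with inhibition. Then $\varphi$ is a susceptibility, and in their solved examples it diverges as $\epsilon^{-1/2}$ at distance $\epsilon$ from a critical point.

The link with criticality was pursued in finite networks [4, 5]. Citton and Caticha [6] computed a different, geometric measure for infinite modular networks, maximizing it over partitions. Other work treats algorithms for finding the MIP [7] and the largest possible values of integration [8, 9]. To our knowledge, the minimum over all partitions in the model of [2] has not been determined.

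That minimum has a feature which a susceptibility lacks. Cutting an excitatory unit can move a network towards disorder, and cutting an inhibitory unit can move it back. Units are indivisible, so the compensation is usually imperfect. *How well can a partition hide from the critical mode, and how much integration is left when it does?*

We first reduce the minimization to a problem about integer vectors (Theorem 1). We then study it at nondegenerate pitchfork transitions, in three steps.

- **Divergence.** The law $\epsilon^{-1/2}$ and the single unit MIP hold when all regions have positive participation factors. Otherwise $\varphi$ is bounded (Theorem 2).
- **An excitatory–inhibitory pair.** The continued fraction of one number decides how $\varphi$ behaves. A quadratic irrational gives log-periodic oscillations (Theorem 3).
- **Many regions.** For algebraic parameters and participation factors of both signs, the exponent is $1/2-1/d$ with $d$ a dimension over $\mathbb Q$, unless some partition cancels exactly. Every $d\ge2$ occurs (Theorem 4).

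The number theory we use is classical. Reading Diophantine approximation from short vectors of a deformed lattice is Dani's correspondence [10], and approximation with positive integers was studied by Schmidt [11]. Quadratic irrationals are known to produce log-periodicity elsewhere, for example in separatrix splitting [12]; see also [13]. Our contribution is to show that they govern integrated information.

## II. Model

### A. Mean field kinetic Ising model

There are $N$ spins $s_i=\pm1$ in $K$ regions of sizes $N_a$, with $K$ fixed and $N_a/N\to r_a>0$. Let $\bar s_a$ be the average spin of region $a$. Given the current state, the spins are updated independently, and a spin in region $a$ has mean $\tanh (J\bar s)_a$. The real $K\times K$ matrix $J$ includes the inverse temperature.

We fix a solution of $m=\tanh(Jm)$ and start from deterministic states with $\bar s(0)\to m$. Put

$$D_a=1-m_a^2,\qquad L=\operatorname{diag}(D)J,\qquad M=\operatorname{diag}(m),\qquad R=\operatorname{diag}(r).$$

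The fixed point is *stable* if $L$ has spectral radius below one. Throughout, $|\cdot|$ is the $\ell^1$ norm, $\mathbb N$ includes zero, and $\asymp$ means equality up to bounded positive factors.

### B. Integrated information

As in [2], a partition splits both the current and the updated units into two blocks. Let $S$ and $T$ be the first blocks of these two splits. The connection $j\to i$ is cut when exactly one of $j\in S$ and $i\in T$ holds. At every update, each cut connection carries a fresh independent fair sign in place of $s_j$.

Complementing both sets gives the same partition, and we exclude the partition that cuts nothing. The *size* of a partition is $\min(|S\cup T|,|S^c\cup T^c|)$.

Let $\mu_\tau$ and $\nu_\tau$ be the laws of the intact and cut systems after $\tau$ updates. Let $W$ be the Wasserstein distance for the Hamming metric. We define

$$\varphi_N^{cut}(\tau)=W(\mu_\tau,\nu_\tau),\qquad 
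\varphi=\inf_{(cut_N)}\ \limsup_{\tau\to\infty}\ \limsup_{N\to\infty}\ \varphi_N^{cut_N}(\tau). \tag{1}$$

Thus each candidate is evaluated at infinite size and then at infinite span, as in the computations of [2]. The infimum runs over all sequences of partitions, including those whose size grows with $N$.

### C. Integrated information as a shortest vector

Call $(J,m)$ *regular* if $J$ is invertible, $m$ and $Jm$ have no zero entry, and the matrix $B_{ab}=J_{ab}m_b/(Jm)_a$ satisfies

$$B^{-1}y\notin\partial[0,1]^K\quad\text{for every nonconstant }y\in\{0,1\}^K. \tag{2}$$

The rows of $B$ sum to one. Among such matrices, (2) is an open condition that fails only within finitely many hypersurfaces. It excludes, for example, a network that is already disconnected.

**Theorem 1.** *If $m$ is stable and $(J,m)$ is regular, then*

$$\varphi=\min_{z\in\mathbb N^K\setminus\{0\}}|Az|,\qquad A=\tfrac12R(I-L)^{-1}LR^{-1}M. \tag{3}$$

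*For a minimizer $z$, the infimum in (1) is attained by taking $T=\emptyset$ and placing $z_a$ units of region $a$ in $S$.*

We call such a $z$ a MIP. The proof, in Appendices A and B, starts from the finite system.

The proof also shows how far the order of operations matters. Minimizing before taking limits gives the same value if each partition is judged by the larger of its costs at spans $\tau$ and $\tau+1$. With a single span the value can only decrease, so all our upper bounds hold for that convention too.

## III. Results

### A. When integrated information diverges

We call $J_c$ a *simple critical point* if the following hold.

1. It has a simple eigenvalue $1$, and all its other eigenvalues have modulus below one. We write $v,u$ for right and left eigenvectors for $1$, with $u\cdot v=1$.
2. $\sum_a u_av_a^3>0$, so that the transition is continuous. We rescale $v$ and $u$ to make this sum equal to $3$.
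3. The pair $(J_c,v)$ is regular.

We approach it along an analytic family with $J(0)=J_c$ and $u^\top\dot J(0)v=1$. The main example is a change of temperature, $J(\epsilon)=(1+\epsilon)J_c$. Define

$$p_a=u_av_a,\qquad c_a=p_a/r_a .$$

The $p_a$ sum to one and are known in control theory as *participation factors* [14]. Cutting the outputs of one unit of region $a$ lowers the critical eigenvalue by $c_a/N$ to first order.

For small $\epsilon<0$ the state $m=0$ is stable, and Lemma 1 in Appendix A gives $\varphi=0$. From now on $\epsilon\to0^+$.

To find the ordered state, substitute $m=\sqrt\epsilon(\rho v+\epsilon w)$, with $u\cdot w=0$, into $\operatorname{artanh}m=Jm$. After division by $\epsilon^{3/2}$ the equation is analytic in $(\rho,w,\epsilon)$. At $\epsilon=0$ it reads

$$(I-J_c)w+\tfrac13\rho^3v^3-\rho\dot J(0)v=0,$$

with powers taken entrywise. Its component along $u$ is $\rho^3-\rho=0$, and $I-J_c$ is invertible on $u^\perp$. The implicit function theorem at $\rho=1$ gives a branch on which $m/\sqrt\epsilon$ is analytic and tends to $v$.

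On this branch $L$ is analytic, and its leading eigenvalue has derivative $1-\sum u_av_a^3=-2$ at zero. The branch is therefore stable for small $\epsilon$. It is also regular, because $B$ is unchanged when $m$ is rescaled.

The matrix $(I-L)^{-1}L$ equals $vu^\top/(2\epsilon)$ plus an analytic term. Hence

$$Az=\frac{c\cdot z}{4\sqrt\epsilon}\,Rv+\sqrt\epsilon\,A_1(\epsilon)z,\qquad A_1\text{ analytic at }0. \tag{4}$$

Moreover $A^{-1}=2M^{-1}RL^{-1}(I-L)R^{-1}=O(\epsilon^{-1/2})$, so $\sqrt\epsilon|z|\le C|Az|$. Combining this with (4) gives, uniformly in $z\in\mathbb R^K$,

$$|Az|\asymp\sqrt\epsilon\,\|z\|_\epsilon,\qquad \|z\|_\epsilon:=|z|+\frac{|c\cdot z|}{\epsilon}. \tag{5}$$

A partition thus pays a small price for each unit it cuts and a large price for its net effect on the critical mode.

**Theorem 2.** *At a simple critical point, $\varphi$ diverges if and only if all $p_a>0$. In that case every MIP is a single unit for small $\epsilon$, and*

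$$\varphi\sim\tfrac14|Rv|\,\big(\min_a c_a\big)\,\epsilon^{-1/2}.$$

*Otherwise $\varphi=O(1)$.*

*Proof.* If all $c_a>0$, then (4) gives $|Az|=\frac14|Rv|(c\cdot z)\epsilon^{-1/2}(1+O(\epsilon))$ uniformly on $\mathbb N^K\setminus\{0\}$. This proves the first case.

If some $c_a=0$, cutting one unit of region $a$ costs $O(\sqrt\epsilon)$.

In the remaining case, $c_a>0>c_b$ for some $a,b$. Dirichlet's approximation theorem gives integers $1\le z_a\le\epsilon^{-1/2}$ and $z_b\ge0$ with $|c_az_a+c_bz_b|\le|c_b|\sqrt\epsilon$. By (5), this partition has bounded cost. ∎

For one region, $v=\sqrt3$ and $\varphi\sim\sqrt3/(4\sqrt\epsilon)$, in agreement with [2]. The divergence also holds for irreducible nonnegative $J_c$, by the Perron–Frobenius theorem. It holds for symmetric couplings between units too, since then $u\propto Rv$.

Suppose instead that all regions order together, meaning $v>0$, and that some region $b$ is inhibitory, meaning $(J_c)_{ab}\le0$ for all $a$. The identity $u_b=\sum_a u_a(J_c)_{ab}$ rules out $u>0$. So **one inhibitory region removes the divergence** at such a transition, whatever its share $r_b>0$ of the units.

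### B. Integrated information in an excitatory–inhibitory pair

Let $K=2$ and $(J_c)_{12}(J_c)_{21}<0$, and let $\lambda_2$ be the second eigenvalue of $J_c$. Condition (2) is automatic, since $(Bx)_1-(Bx)_2=\lambda_2(x_1-x_2)$ and $|\lambda_2|<1$. From $vu^\top=(J_c-\lambda_2I)/(1-\lambda_2)$ we obtain

$$p_1p_2=\frac{(J_c)_{12}(J_c)_{21}}{(1-\lambda_2)^2}<0.$$

The positive number $\alpha=-c_1/c_2$ counts how many units of region 2 compensate for one unit of region 1.

**Theorem 3.** *At a simple critical point of such a pair:*

*(a) If $\alpha$ is rational, then $\varphi\asymp\sqrt\epsilon$.*

*(b) If $\alpha$ is irrational, then $\varphi$ is bounded and has no limit. Its lower limit is positive if and only if the continued fraction of $\alpha$ has bounded entries.*

*(c) If $\alpha$ is a quadratic irrational, then*

$$\varphi=F(\log(1/\epsilon))+O(\epsilon),$$

*where $F$ is continuous, positive, nonconstant and periodic. A period is $2\log\eta$, for any unit $\eta>1$ of norm one in $\mathbb Q(\alpha)$ that preserves $\mathbb Z+\alpha\mathbb Z$.*

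Such units exist by the theory of Pell's equation.

*Proof.* Part (a) follows from (5).

For the rest, put $\xi=z_2-\alpha z_1$ and $t=\log(1/\epsilon)$. By (4),

$$Az=\sqrt\epsilon\,z_1\,(b_1+O(\epsilon))+\frac{\xi}{\sqrt\epsilon}\,(b_2+O(\epsilon)),$$

where $b_1=A_1(0)(1,\alpha)^\top$ and $b_2=c_2Rv/4$. The lower bound in (5) shows that $b_1,b_2$ are independent. So $n(x,y)=|xb_1+yb_2|$ is a norm.

Let $G(t)$ be the length, in this norm, of a shortest nonzero vector of the covolume one lattice

$$\Lambda_t=\{(e^{-t/2}z_1,\ e^{t/2}\xi):z\in\mathbb Z^2\}.$$

It is bounded by Minkowski's theorem. If $z_1z_2<0$ then $|\xi|\ge1$, so for large $t$ a shortest vector has $\pm z\in\mathbb N^2$. Therefore $\varphi=(1+O(\epsilon))G(t)$.

The vector of $\Lambda_t$ indexed by $z$ has length at least a constant times $|z_1\xi|^{1/2}$, and this order is reached at $e^t=|z_1/\xi|$. For irrational $\alpha$, it follows that $\liminf G>0$ exactly when $\inf_{z_1\ne0}|z_1\xi|>0$. This is the standard characterization of bounded continued fractions.

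Suppose $G\to0$. A lattice of covolume one cannot have two independent vectors that are both very short. For large $t$ the minimizing $\pm z$ is then locally constant, hence constant. It must have $\xi=0$, so $\alpha$ is rational.

Suppose $G\to g>0$. By Mahler's criterion [15], covolume one lattices with shortest length bounded below form a relatively compact set. So $\Lambda_t$ has a limit point $\Lambda$ as $t\to\infty$, and $\operatorname{diag}(e^{-t/2},e^{t/2})\Lambda$ has shortest length $g$ for every real $t$. As $\Lambda$ is countable, one of its vectors satisfies $n(e^{-t/2}x,e^{t/2}y)=g$ for infinitely many $t$. But $n$ has four linear pieces, and on each piece this equation has at most two solutions. This contradiction proves (b).

For (c), let a prime denote conjugation in $\mathbb Q(\alpha)$. Then $z_1=(\xi'-\xi)/(\alpha-\alpha')$. Dropping $\xi$ from this expression changes every length by a factor $1+O(\epsilon)$, and replaces $G$ by

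$$F(t)=\min_{0\ne\xi\in\mathbb Z+\alpha\mathbb Z} n\Big(\frac{e^{-t/2}\xi'}{\alpha-\alpha'},\ e^{t/2}\xi\Big).$$

This is the shortest length in a continuously varying lattice, so it is continuous and positive. The substitution $\xi\mapsto\eta\xi$ sends $\xi'$ to $\xi'/\eta$, which gives the period. By (b), $F$ is not constant. ∎

Case (c) needs no special tuning. Let $J=\beta J_0$ with $J_0$ and $r$ rational, and let $\lambda,\tilde\lambda$ be the eigenvalues of $J_0$, where $\lambda=1/\beta_c$ is the critical temperature. Then

$$p_1=\frac12+\frac{(J_0)_{11}-(J_0)_{22}}{2(\lambda-\tilde\lambda)},$$

and the numerator is nonzero because $p_1p_2<0$. So $\alpha$ is a quadratic irrational whenever $\lambda$ is irrational.

As an example, take

$$J_0=\begin{pmatrix}5&-5\\1&0\end{pmatrix},\qquad r_1=r_2=\tfrac12,\qquad \beta=(1+\epsilon)\beta_c.$$

The hypotheses are checked in the next subsection. With $\gamma$ the golden ratio, $p=(\gamma,-1/\gamma)$ and $\alpha=\eta=\gamma^2$. Asymptotically, $\varphi$ repeats each time $\epsilon$ is divided by $\gamma^4\approx6.85$. Here (3) becomes

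$$|Az|=\tfrac12\big(|Y-m_1z_1|+\beta D_2|Y|\big),\qquad 
Y=\frac{m_1z_1-5\beta D_1m_2z_2}{1-5\beta D_1+5\beta^2D_1D_2}.$$

At $\epsilon=0.005$, cutting one excitatory unit costs about $10$ and cutting one inhibitory unit costs about $3.9$. Cutting five excitatory and thirteen inhibitory units costs about $0.095$.

### C. Critical exponents with many regions

More regions offer more ways to cancel. Let $d$ be the dimension of the $\mathbb Q$-span of $c_1,\dots,c_K$.

**Theorem 4.** *Consider a simple critical point with some $p_a<0$.*

*(a) If $c\cdot z=0$ for some $z\in\mathbb N^K\setminus\{0\}$, then $\varphi\asymp\epsilon^{1/2}$.*

*(b) If there is no such $z$ and the $c_a$ are algebraic, then $2\le d\le K$ and*

$$\varphi=\epsilon^{1/2-1/d+o(1)},\qquad |z|=\epsilon^{-1/d+o(1)}\ \text{ for every MIP }z. \tag{6}$$

*If moreover the span of the $c_a$ is a number field, then $\varphi\asymp\epsilon^{1/2-1/d}$ and $|z|\asymp\epsilon^{-1/d}$.*

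*(c) If no $p_a$ vanishes, then (6) holds with $d=K$ for Lebesgue almost every $r$.*

If $J_c$ is a multiple of a rational matrix and $r$ is rational, the $c_a$ are algebraic. Theorems 2 and 4 then give the exponent whenever no $p_a$ is zero. If some $p_a$ is zero, (5) gives $\varphi\asymp\epsilon^{1/2}$.

*Proof.* Part (a) follows from (5). If $d=1$, two entries of $c$ with opposite signs have a rational ratio, and (a) applies.

Choose a basis $\theta\in\mathbb R^d$ of the group $\sum_a\mathbb Zc_a$. Then $c\cdot z=\theta\cdot\pi(z)$ for a surjective homomorphism $\pi:\mathbb Z^K\to\mathbb Z^d$. We use the bound

$$|\theta\cdot q|\ge\kappa_\delta|q|^{-(d-1+\delta)}\qquad(0\ne q\in\mathbb Z^d), \tag{7}$$

with $\kappa_\delta>0$. It is available in three situations.

- For real algebraic numbers $\theta_i$ that are independent over $\mathbb Q$, it holds for every $\delta>0$. This is Schmidt's theorem [16].
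- If the $\theta_i$ span a number field, it holds with $\delta=0$. Indeed, the field norm of $\theta\cdot q$ is a nonzero rational with bounded denominator, and the other $d-1$ conjugates are $O(|q|)$.
- For almost every $c\in\mathbb R^K$, it holds with $\theta=c$ and every $\delta>0$, by the Borel–Cantelli lemma. This property depends only on the direction of $c$, and $r\mapsto c/|c|$ is a diffeomorphism between open simplices. This covers (c).

*Lower bound.* A nonzero $z\in\mathbb N^K$ has $\pi(z)\ne0$ and $|\pi(z)|\le C|z|$. By (7), $\|z\|_\epsilon$ is at least a constant times $\epsilon^{-1/(d+\delta)}$.

*Upper bound.* Give $\mathbb R^d$ the norm $|q|+|\theta\cdot q|/\epsilon$, whose unit ball has volume $V\asymp\epsilon$. Let $\ell_1\le\dots\le\ell_d$ be the successive minima of $\mathbb Z^d$. By (7), $\ell_1$ is at least a constant times $\epsilon^{-1/(d+\delta)}$. Minkowski's second theorem [15] states that $\ell_1\cdots\ell_dV\le2^d$. Hence

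$$\ell_d\le C\ell,\qquad \ell:=\epsilon^{-(1+\delta)/(d+\delta)}.$$

Lift $d$ independent vectors of this length through a fixed linear section of $\pi$, and add a fixed basis of $\ker\pi$. We obtain $K$ independent integer vectors of $\|\cdot\|_\epsilon$-length $O(\ell)$. Rounding coordinates in this basis puts every point of $\mathbb R^K$ within distance $C'\ell$ of $\mathbb Z^K$.

Since $c$ has both signs, there is a real vector $z^*$ with $c\cdot z^*=0$ and all entries at least one. An integer vector within $C'\ell$ of $(C'\ell+1)z^*$ has positive entries and length $O(\ell)$.

By (5), these two bounds give the estimate for $\varphi$ on letting $\delta\to0$, or on setting $\delta=0$ in the number field case. Finally, a MIP has $|z|\le C\ell$ and $|c\cdot z|\le C\epsilon\ell$. Inserting the second inequality in (7) gives the matching lower bound on $|z|$. ∎

**Every value of $d$ occurs.** For $K\ge2$, let $J_0$ have first row $(g_1,\dots,g_K)=(5,\dots,5,-5)$, ones on the subdiagonal, and zeros elsewhere. Region $K$ is inhibitory and the others are excitatory. Take equal regions. The characteristic polynomial

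$$\chi(x)=x^K-5(x^{K-1}+\dots+x)+5$$

is irreducible by Eisenstein's criterion. It has one root $\lambda>3$, and all the others lie in $|x|<3$. For $K=2$ this is direct. For $K\ge3$, apply Rouché's theorem on $|x|=3$ to $(x-1)\chi(x)=x^{K+1}-6x^K+10x-5$, which is negative at $3$.

For $J_c=J_0/\lambda$, the eigenvector equations give

$$v_b\propto\lambda^{1-b},\qquad p_b\propto\rho_b:=\sum_{j\ge b}g_j\lambda^{-j}.$$

Here $\rho_1=1$, $\rho_b>0$ for $b<K$, and $-1<\rho_K<0$. Thus $p_K<0$ and $\sum p_bv_b^2>0$.

To check (2), suppose $Bx=y$ with $x\in[0,1]^K$. Replacing $(x,y)$ by $(\mathbf 1-x,\mathbf 1-y)$ if needed, take $y_1=0$. The equations read $x_b=y_{b+1}\in\{0,1\}$ for $b<K$, and $\sum_{b<K}\lambda^{-b}x_b=\lambda^{-K}x_K$. They force $y=0$. So $J_c$ is a simple critical point.

The $c_b$ have the same $\mathbb Q$-span as a nonzero multiple of $(\lambda^{-1},\dots,\lambda^{-K})$ by an element of $\mathbb Q(\lambda)$. They therefore form a basis of $\mathbb Q(\lambda)$, and Theorem 4 gives

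$$\varphi\asymp\epsilon^{1/2-1/K}.$$

With three regions, integrated information vanishes as $\epsilon^{1/6}$.

## IV. Discussion

At every transition considered here, the magnetization grows as $\epsilon^{1/2}$ and the relaxation time as $\epsilon^{-1}$. These systems share the usual mean field exponents. Yet their integrated information can diverge, oscillate or vanish.

The difference comes from the minimum over partitions. When no participation factor is zero, the response to each single unit still diverges. But the divergent parts all point along one mode, so a partition escapes them by nearly solving one linear equation in nonnegative integers. A sign decides whether it can do so, and arithmetic decides how well. The sign condition is open, so the loss of divergence survives small changes of the couplings along the critical surface.

This affects how the MIP should be sought. Under (6), its size grows without bound near the transition. Any search restricted to partitions of bounded size would report a divergence of order $\epsilon^{-1/2}$, even when the true value tends to zero.

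It also qualifies the expectation, stated in [2], that divergent integration will persist as regions are added. For the whole system at a simple critical point, it persists exactly when all participation factors remain positive.

## V. Conclusion

At stable, regular fixed points of the mean field kinetic Ising model, integrated information is the length of a shortest lattice vector with nonnegative coordinates. At simple critical points this gives an exact criterion for divergence. It also gives the critical exponent for algebraic parameters and for almost all region fractions.

Our results concern the whole system under the measure of [2], with homogeneous regions and with $N\to\infty$ taken first. They do not cover the finite size critical window or other bifurcations. Nor do they cover proper subsystems such as the tuned agent of [2]. Extending (3) to subsystems would show how cancellation moves the boundary between an agent and its environment.

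## Appendix A: Partitions of bounded size

In both appendices, times are fixed while $N\to\infty$. Write $P,Q$ for the intact and cut transition kernels. Given $s$, both are product laws. Their means $P_i(s),Q_i(s)$ lie in a fixed compact subset of $(-1,1)$.

In the intact system, $\bar s(t)\to m$ in probability, and $\mathbb Es_j(t)\to m_b$ for $j\in b$ and $t\ge1$. Also, uniformly over sets $U$ of units,

$$\Big\|N^{-1}\sum_{j\in U}\big(s_j(t)-\mathbb Es_j(t)\big)\Big\|_{L^4}=O(N^{-1/2}). \tag{A1}$$

These facts follow by induction on $t$, because the spins are conditionally independent with means that are Lipschitz in $\bar s(t-1)$.

**Lemma 1.** *Suppose $z_b=|(S\cup T)\cap b|$ and $w^0_b=r_b^{-1}\sum_{j\in S\cap b}s_j(0)$ do not depend on $N$. Put $w^t=R^{-1}Mz$ for $t\ge1$, and*

$$X^0=0,\qquad X^{t+1}=L(X^t+w^t).$$

*Then $\liminf_N\varphi_N^{cut}(\tau)\ge\frac12|RX^\tau|$. If $T=\emptyset$, then $\varphi_N^{cut}(\tau)\to\frac12|RX^\tau|$.*

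*Proof of the lower bound.* Run the intact and cut systems $s,s'$ with the same uniform update variables, and let $H_t$ be their Hamming distance. Outside $T$, their fields satisfy $|h_i-h_i'|\le C(H_t+|z|)/N$. Given both states and the noise, the new disagreements are independent. Induction gives $\mathbb EH_t^2=O(1)$.

For $i\in a\setminus T$, both fields therefore tend to $(Jm)_a$ in probability, and $N(h_i-h_i')$ is bounded in $L^2$. The mean value theorem gives

$$N\,\mathbb E[s_i(t+1)-s_i'(t+1)]=D_a\sum_b\frac{NJ_{ab}}{N_b}\,\mathbb E\Big[\sum_{j\in b}s_j(t)-\sum_{j\in b\setminus S}s_j'(t)\Big]+o(1).$$

We claim that the left side tends to $X_a^{t+1}$. For $t=0$ the bracket equals $r_bw_b^0$. For $t\ge1$, the units outside $S\cup T$ contribute $r_bX^t_b+o(1)$, by induction. Each unit of $S\cap b$ contributes $m_b+o(1)$. So does each unit of $(T\setminus S)\cap b$, because its cut field tends to zero in probability. This proves the claim.

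The bound now follows from $W\ge\frac12\sum_i|\mathbb Es_i-\mathbb Es_i'|$.

*Proof of the upper bound.* Let $T=\emptyset$. Write $\partial_if$ for half the difference of $f$ at $s_i=1$ and $s_i=-1$, and put $\nabla_af=N^{-1}\sum_{i\in a}\partial_if$. We show that

$$\mu_tf-\nu_tf=\sum_aX_a^t\,\mu_t(\nabla_af)+o(1), \tag{A2}$$

uniformly over $f$ with $\max_i\|\partial_if\|_\infty$ at most any given constant.

Consider product laws with means $\vartheta,\vartheta'$ bounded away from $\pm1$ and differing by $O(1/N)$ in each coordinate. Their relative entropy is $O(1/N)$, so by Pinsker's inequality their total variation distance is $O(N^{-1/2})$. The derivative of $\mathbb E_\vartheta f$ in $\vartheta_i$ is $\mathbb E_\vartheta\partial_if$. Integrating along the segment from $\vartheta'$ to $\vartheta$ gives

$$\mathbb E_\vartheta f-\mathbb E_{\vartheta'}f=\sum_i(\vartheta_i-\vartheta_i')\,\mathbb E_\vartheta\partial_if+O(N^{-1/2}).$$

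Apply this to $P$ and $Q$ at the same state, and to $Q$ at two states differing in one spin. It shows that the $\partial_jQf$ are bounded, and that

$$Pf-Qf=\sum_{a,b}\frac{L_{ab}}{r_b}\Big(\sum_{j\in S\cap b}s_j\Big)P\nabla_af+\text{error},\qquad 
\nabla_bQf=\sum_aL_{ab}\,P\nabla_af+\text{error}.$$

Both errors are at most $C|\bar s-m|+o(1)$, so they vanish in $L^1(\mu_t)$.

Flipping $s_j$ changes the bounded function $P\nabla_af$ by $O(N^{-1/2})$, by the total variation bound. Conditioning on $s(t-1)$ therefore gives

$$\mu_t(s_jP\nabla_af)=m_b\,\mu_{t+1}(\nabla_af)+o(1)\qquad(j\in b,\ t\ge1).$$

At $t=0$ the state is deterministic. In both cases

$$\mu_t(Pf-Qf)=\sum_a(Lw^t)_a\,\mu_{t+1}(\nabla_af)+o(1).$$

Equation (A2) is trivial at $t=0$. If it holds at time $t$, applying it to $Qf$ gives

$$(\mu_t-\nu_t)(Qf)=\sum_a(LX^t)_a\,\mu_{t+1}(\nabla_af)+o(1).$$

The sum of the last two displays is (A2) at time $t+1$.

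A 1-Lipschitz function has $|\nabla_af|\le N_a/(2N)$. Kantorovich duality and (A2) give $\limsup_N W\le\frac12|RX^\tau|$. ∎

## Appendix B: Partitions of growing size

With couplings of both signs, a macroscopic partition may preserve every mean field. Comparing means is then insufficient, and we also compare fluctuations.

**Lemma 2.** *Let $(J,m)$ be regular. If the size of the partition tends to infinity, then $\varphi_N^{cut}(t)+\varphi_N^{cut}(t+1)\to\infty$ for every $t\ge1$.*

*Proof.* Suppose the sum is bounded along a subsequence. Flipping one spin changes each $Q_i$ by $O(1/N)$, so $Q$ expands $W$ by at most a constant factor. Hence

$$W(\mu_tP,\mu_tQ)\le\varphi_N^{cut}(t+1)+C\varphi_N^{cut}(t)=O(1). \tag{B1}$$

In particular,

$$\sum_i|\mu_t(P_i-Q_i)|=O(1). \tag{B2}$$

Pass to a subsequence on which $x^N_b=|S\cap b|/N_b\to x_b$ and $|T\cap a|/N_a\to y_a$. The noise in each field has variance $O(1/N)$. Under $\mu_t$, by (A1), the cut field tends to $(Jm)_a(Bx)_a$ on $a\cap T$ and to $(Jm)_a(1-(Bx)_a)$ on $a\setminus T$.

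By (B2), $y_a>0$ forces $(Bx)_a=1$, and $y_a<1$ forces $(Bx)_a=0$. Thus $y\in\{0,1\}^K$ and $Bx=y$.

*Case 1: $y$ is constant.* Complementing both sets if necessary, we have $y=0$ and hence $x=0$. Each unit of $T\cap a$ contributes $|m_a|+o(1)$ to (B2), so $|T|$ is bounded.

Put $k_b=|S\cap b|=o(N)$. For $i\in a\setminus T$ the cut changes the field by $O(|k|/N)$, and Taylor expansion gives

$$N\mu_t(P_i-Q_i)=(LR^{-1}Mk)_a+o(|k|).$$

The matrix $LR^{-1}M$ is invertible, so (B2) bounds $|k|$ as well. This contradicts the growth of the partition.

*Case 2: $y$ is not constant.* By regularity, $x\in(0,1)^K$. Under $\mu_t$, put

$$\zeta_b=N_b^{-1}\sum_{j\in S\cap b}s_j-x_b^N\bar s_b .$$

Given the previous state, the spins are independent and identically distributed within each region. So the $\zeta_b$ are centred, uncorrelated with each other and uncorrelated with $\bar s$. Moreover

$$N\operatorname{Var}\zeta_b\to x_b(1-x_b)D_b/r_b>0.$$

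Let $a^*$ be $a\cap T$ if $y_a=1$, and $a\setminus T$ otherwise. It contains all but $o(N)$ units of region $a$. On $a^*$, the cut field without its noise is

$$(\tilde J^N\bar s)_a+(2y_a-1)(J\zeta)_a,$$

where $\tilde J^N_{ab}$ equals $J_{ab}x_b^N$ if $y_a=1$ and $J_{ab}(1-x_b^N)$ otherwise. The limit matrix satisfies $\tilde Jm=Jm$, because $Bx=y$. So $J-\tilde J$ is singular, and there is $\omega\ne0$ with $\omega^\top\tilde J=\omega^\top J$.

Consider the following statistic of the updated state:

$$Z=\sqrt N\sum_a\frac{\omega_a}{D_a|a^*|}\sum_{i\in a^*}s_i .$$

Its Lipschitz constant is $O(N^{-1/2})$. By (B1), its laws under $\mu_tP$ and $\mu_tQ$ can be coupled at $L^1$ distance $o(1)$. By (A1) and conditional independence, both laws have bounded centred fourth moments. Their variances therefore differ by $o(1)$.

Now compute these variances by conditioning on $s(t)$. The expected conditional variances have the same limit, $\sum_a\omega_a^2/(r_aD_a)$. Linearize the conditional means about the expected fields; by (A1) the error is $O(N^{-1/2})$ in $L^2$. The terms in $\bar s$ have the same variance up to $o(1)$, by the choice of $\omega$. What remains is

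$$\operatorname{Var}_{\mu_tQ}Z-\operatorname{Var}_{\mu_tP}Z=\sum_b\Big(\sum_a(2y_a-1)\omega_aJ_{ab}\Big)^2N\operatorname{Var}\zeta_b+o(1).$$

Since $J$ is invertible, this has a positive limit, which is a contradiction. ∎

*Proof of Theorem 1.* The recursion of Lemma 1 gives

$$X^\tau=L^\tau w^0+\sum_{k=1}^{\tau-1}L^kR^{-1}Mz .$$

The matrix $A$ is invertible, so $|w^0|\le C|z|\le C'|Az|$. By stability, $\frac12|RX^\tau|=(1+o(1))|Az|$ as $\tau\to\infty$, uniformly in $z$ and $w^0$. For fixed $z$ there are finitely many values of $w^0$. Lemma 1 therefore shows that the partition with $T=\emptyset$ and counts $z$ has cost $|Az|$.

Conversely, fix $\tau\ge1$ and any sequence of partitions. Every subsequence has a further subsequence to which Lemma 1 (after complementing, if needed) or Lemma 2 applies. Hence

$$\liminf_N\ \max\{\varphi_N^{cut_N}(\tau),\varphi_N^{cut_N}(\tau+1)\}\ge(1-o(1))\min_{z\in\mathbb N^K\setminus\{0\}}|Az|,$$

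where the error tends to zero as $\tau\to\infty$ and does not depend on the sequence. This proves (3) and the remark after Theorem 1. ∎

## References

1. M. Oizumi, L. Albantakis and G. Tononi, From the phenomenology to the mechanisms of consciousness: integrated information theory 3.0, *PLoS Comput. Biol.* 10, e1003588 (2014).
2. M. Aguilera and E. A. Di Paolo, Integrated information in the thermodynamic limit, *Neural Networks* 114, 136–146 (2019); arXiv:1806.07879.
3. M. Aguilera and E. A. Di Paolo, Integrated information and autonomy in the thermodynamic limit, arXiv:1805.00393.
4. M. Aguilera, Scaling behaviour and critical phase transitions in integrated information theory, *Entropy* 21, 1198 (2019).
5. N. J. M. Popiel et al., The emergence of integrated information, complexity, and 'consciousness' at criticality, *Entropy* 22, 339 (2020).
6. O. Citton and N. Caticha, Integrated information, a complexity measure for optimal partitions, arXiv:2304.14316.
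7. J. Kitazono, R. Kanai and M. Oizumi, Efficient algorithms for searching the minimum information partition in integrated information theory, arXiv:1712.06745.
8. A. Zaeemzadeh and G. Tononi, Upper bounds for integrated information, arXiv:2305.09826.
9. A. Mayeux, Existence of an infinite family of substrates satisfying all the postulates of integrated information theory, exclusion included, with arbitrarily large integrated information, arXiv:2610.02219.
10. S. G. Dani, Divergent trajectories of flows on homogeneous spaces and Diophantine approximation, *J. Reine Angew. Math.* 359, 55–89 (1985).
11. W. M. Schmidt, Two questions in Diophantine approximation, *Monatsh. Math.* 82, 237–245 (1976).
12. A. Delshams, M. Gonchenko and P. Gutiérrez, Exponentially small splitting of separatrices and transversality associated to whiskered tori with quadratic frequency ratio, *SIAM J. Appl. Dyn. Syst.* 15, 981–1024 (2016).
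13. D. Sornette, Discrete scale invariance and complex dimensions, *Phys. Rep.* 297, 239–270 (1998).
14. I. J. Pérez-Arriaga, G. C. Verghese and F. C. Schweppe, Selective modal analysis with applications to electric power systems, Part I, *IEEE Trans. Power Appar. Syst.* 101, 3117–3125 (1982).
15. J. W. S. Cassels, *An Introduction to the Geometry of Numbers* (Springer, 1959).
16. W. M. Schmidt, Simultaneous approximation to algebraic numbers by rationals, *Acta Math.* 125, 189–201 (1970).
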